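# Sampling, Cost-Sharing, and ε-Nets: A Tight Characterization of Unistrictness for Covering Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosted sampling converts an approximation algorithm into an algorithm for stochastic optimization, provided that the algorithm has suitable cost-shares. We determine, for every weighted set covering problem, how good its *unistrict* cost-shares can be. These are the shares used when clients appear independently. Let κ be the least number such that every subset of the clients has ε-nets of size κ/ε. If randomization is allowed and running time is unrestricted, the best unistrictness that constant-factor algorithms can guarantee for all cost vectors is Θ(κ). The upper bound is a black-box reduction: three calls to any α-approximation algorithm give O(ακ)-unistrict shares. We also prove that κ is at most exponential in the corresponding constant of the transposed set system. Thus linear-size ε-nets, when required of all subsets, are preserved by transposition. It follows that constant unistrictness is attainable, for all costs, whenever the unit-cost subinstances have bounded integrality gap. Finally, we construct covering problems with constant unistrictness that have no constant-factor algorithm with constant strictness for groups of clients.

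**Key words.** stochastic optimization, cost-sharing functions, set cover, ε-nets, integrality gap

**AMS subject classifications.** 68W25, 90C15, 90C27

## 1. Introduction

A planner who must buy resources before demand is known can sample some demand and build for the sample. The danger is that the solution will fit the sample and little else. Gupta, Pál, Ravi, and Sinha [16] showed that this does not happen when the underlying algorithm has *strict* cost-shares. When clients appear independently, the weaker property of *unistrictness* is enough.

Such shares have been constructed one problem at a time, usually by following a particular primal-dual or greedy algorithm. The authors of [16] close by asking which types of problems admit them. We answer this question for unistrictness and set covering problems, up to a constant factor for every set system.

The answer comes from the *transposed* problem, in which one chooses a few clients so that every popular set contains one of them. Let κ be the least number such that every subset of the clients has an ε-net of size at most κ/ε, for every ε. Let κ′ be the same quantity with clients and sets exchanged. Neither depends on the costs. Precise definitions are in sections 2 and 3. All guarantees for randomized algorithms hold in expectation, and α, β, γ ≥ 1 throughout.

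**Theorem 1.1.** *The following hold for every set system.*

(a) *For any costs, three calls to any α-approximation algorithm give a randomized 3α-approximation algorithm with O(ακ)-unistrict cost-shares.*

(b) *Suppose an algorithm covers every client set at cost at most γ times the LP optimum. Then there is a deterministic O(γ)-approximation algorithm with O(κ)-unistrict cost-shares. If the given algorithm takes polynomial time, so does a randomized version with the same asymptotic guarantees.*

(c) *If every cost vector admits a possibly randomized α-approximation algorithm with β-unistrict cost-shares, then αβ = Ω(κ). If an algorithm for the independent-decisions model uses σ samples and has ratio R for all costs, probabilities, and inflation factors σ, then R = Ω(√κ). Neither bound restricts running time.*

With an exact algorithm in (a), the optimal unistrictness of constant-factor algorithms is Θ(κ). Our second theorem relates κ to the covering problem itself.

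**Theorem 1.2.** *Every set system satisfies $\kappa\le 2^{O(\kappa')}$ and $\kappa'\le 2^{O(\kappa)}$. The exponential dependence is necessary.*

**Corollary 1.3.** *For any class of set systems, with randomization allowed and running time unrestricted, the following are equivalent.*

1. *For all costs, there are O(1)-approximation algorithms with O(1)-unistrict cost-shares.*
2. *For all costs, σ samples suffice for an O(1)-approximation in the independent-decisions model.*
3. *κ is bounded on the class.*
4. *κ′ is bounded on the class.*

Condition 4 holds whenever all unit-cost subinstances have bounded integrality gap. So an LP-based constant-factor guarantee for the unweighted problem, valid under deletion of clients and sets, already implies that the weighted problem has unistrict shares.

Strictness for groups of clients is a stronger requirement, as our last theorem shows.

**Theorem 1.4.** *For every integer r ≥ 8 there is a set system with κ = O(1), and a cost vector, for which every possibly randomized α-approximation algorithm with β-strict cost-shares has α ln(2β) ≥ r/8.*

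We do not characterize strictness for groups, and our results do not cover network design problems such as Steiner forest.

Sections 2 and 3 give the model and the definitions, and section 4 relates cost-shares to sampling. Section 5 constructs the shares, and section 6 proves the lower bound and Theorem 1.2. Section 7 proves Theorem 1.4. Table 1.1 lists some consequences.

**Table 1.1.** *Consequences for n clients, m sets, and arbitrary costs. The last column is the polynomial-time ratio O(γ + κ) from σ samples in the independent-decisions model. The Θ-bounds refer to the worst set system of the given type.*

| Problem | κ | Ratio |
|---|---|---|
| Set cover | ≤ 1 + ln m [21] | O(log mn), as in [13] |
| Vertex cover in f-uniform hypergraphs | ≤ 1 + ln f [21] | O(f) |
| Tree augmentation; multicut in trees | ≤ 2 [12, 20] | O(1) |
| Covering points by disks, or by half-spaces in ℝ³ | O(1) [22] | O(1), using [8] |
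| Covering points by axis-parallel rectangles | Θ(log log n) [2, 24] | O(log n) |
| Piercing axis-parallel rectangles by points | Θ(log n) [18, 24] | O(log n) |

### 1.1. Literature review

Gupta, Kumar, Pál, and Roughgarden [15] introduced the property now called unistrictness. Its use in stochastic optimization, and the version for groups, are due to [16]. Later constructions for Steiner forest include those of Fleischer et al. [11] and Gupta and Kumar [14]. Immorlica, Mahdian, and Mirrokni [19] proved lower bounds for the different requirement of cross-monotonicity.

Shmoys and Swamy [28] obtain ratio O(γ) for two-stage covering under arbitrary distributions; see also [9]. Their sample size grows with the instance, whereas boosted sampling uses σ samples. The closest work to ours is by Gupta, Kehne, and Levin [13]. They obtain ratio O(log mn) for set cover with σ samples, in a prophet model that includes independent decisions. For independent decisions, our bound O(γ + κ) is never asymptotically worse, and it is constant for the tree and disk problems above. Our constants are large. For vertex cover, the ratio 3 of [16] is much better.

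The theory of ε-nets begins with Haussler and Welzl [18]. Its usual application to set cover uses nets made of *sets* to round an LP [7, 8, 10]. Here nets made of *clients* govern the cost-shares. Theorem 1.2 is an approximate counterpart of the fact that balanced matrices are closed under transposition [5]. It also parallels Assouad's bound on dual VC-dimension [3].

Several ideas in the proofs have earlier sources.

- Averaging over subsamples is Breiman's bagging [6]. Montasser [23] and Hanneke and Shaeiri [17] analyze it by leave-one-out arguments for VC classes.
- Squaring an error probability by using independent runs appears in the majority-of-three learner [1].
- Lemma 5.1 follows the fingerprint-and-container method [4, 27], with a net as the fingerprint.
- Lemma 6.1 uses sampling followed by repair, as in the net constructions of [10, 26].
- The separated levels in section 7 follow Pyber, Rödl, and Szemerédi [25].

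## 2. Model description

A *set system* consists of a finite set U of clients and a finite set X of elements. Element e *serves* the clients in N(e) ⊆ U, and every client is served by some element. A set F ⊆ X *misses* the clients that none of its elements serves.

Given costs c: X → ℝ₊, let OPT(S) be the least cost of serving S ⊆ U. For $x\in\mathbb R_+^X$ write
$$x(z)=\sum_{e:\,z\in N(e)}x_e,\qquad c(x)=\sum_e c_ex_e .$$
Let LP(S) be the minimum of c(x) subject to x(z) ≥ 1 for all z ∈ S. Let a(z) be the cost of a cheapest element serving z, and let $a(S)=\sum_{z\in S}a(z)$. For z ∈ S,
$$a(z)\le \mathrm{LP}(S)\le \mathrm{OPT}(S).\tag{2.1}$$

A *random half* of a set contains each member independently with probability 1/2.

### 2.1. The stochastic problem

In the *independent-decisions* model, each client z appears independently with probability $\pi_z$. Elements may be bought beforehand at cost c, or afterwards at cost σc, where σ is a positive integer. Every client that appears must be served. Let Z\* be the least possible expected cost. The algorithm knows the set system, c, and σ, and learns about π only by sampling client sets.

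### 2.2. Net constants

**Definition 2.1.** For Z ⊆ U and real t > 0, a *t-net for Z* is a set H ⊆ Z that meets N(e) whenever |N(e) ∩ Z| ≥ t. The *net constant* κ is the least number at least 1 such that, for all Z and t, there is a t-net for Z of size at most κ|Z|/t.

Setting t = ε|Z| gives the usual ε-nets. The constant κ′ is defined for the transposed system. Thus every Y ⊆ X has a subset of size at most κ′|Y|/t that serves each client served by at least t elements of Y.

Giving each element of Y the value 1/t covers those clients fractionally. Hence κ′ is at most the largest integrality gap of a unit-cost instance obtained by deleting clients and elements.

## 3. Cost-sharing functions

We use the definitions of [16], with expectations inserted for randomized algorithms. An α-approximation algorithm 𝒜 returns a set 𝒜(S) serving S, of expected cost at most α OPT(S). A *cost-sharing function* assigns numbers ξ(S, z) ≥ 0 to the clients z ∈ S, with
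$$\sum_{z\in S}\xi(S,z)\le\mathrm{OPT}(S).$$

**Definition 3.1 (strict).** The shares are *β-strict* for 𝒜 if, for all disjoint S and T, the expected cost of extending 𝒜(S) to serve T is at most $\beta\sum_{z\in T}\xi(S\cup T,z)$.

**Definition 3.2 (unistrict).** The shares are *β-unistrict* if this holds whenever |T| = 1. Equivalently, for all z ∉ S,
$$a(z)\Pr[\mathcal A(S)\text{ misses }z]\le\beta\,\xi(S+z,z).\tag{3.1}$$

The extension for one client is a cheapest element serving it, so it is found in polynomial time. The shares are used only in the analysis.

## 4. The transfer theorems

The first statement is essentially [16, Theorem 4.2]. We include a proof because our algorithms are randomized and do not know π.

**Theorem 4.1.** *Let 𝒜 be an α-approximation algorithm with β-unistrict shares, and let D be the union of σ samples. Buy 𝒜(D) in the first stage. In the second stage, buy a cheapest element for each missed client that appears. In the independent-decisions model, the expected cost is at most (α + β)Z\*.*

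*Proof.* The optimal first-stage set, together with the optimal recourse for each sample, serves D. Thus E OPT(D) ≤ Z\*, and the first stage costs at most αZ\*.

Clients belong to D independently, with probabilities $\rho_z=1-(1-\pi_z)^\sigma$. These satisfy $\sigma\pi_z(1-\rho_z)\le\rho_z$. By (3.1), the second stage costs at most
$$\beta\sum_z\sigma\pi_z(1-\rho_z)\,\mathbf E\,\xi(D\cup\{z\},z)\le\beta\,\mathbf E\sum_{z\in D}\xi(D,z)\le\beta Z^*.\qquad\square$$

For the lower bounds we isolate a property that cost-shares and sampling algorithms both imply.

**Definition 4.2.** An *(α, β)-predictor* for given costs is a randomized map F from client sets to element sets with the following property. For every J ⊆ U, if I is a random half of J, then
$$\mathbf E\,c(F(I))\le\alpha\,\mathrm{OPT}(J),\qquad \mathbf E\,a(\{z\in J: F(I)\text{ misses }z\})\le\beta\,\mathrm{OPT}(J).$$

**Lemma 4.3.** *An α-approximation algorithm with β-unistrict shares is an (α, β)-predictor. An algorithm that uses σ samples and has ratio R, for all σ and π, yields an (R, 2R)-predictor.*

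*Proof.* In the first case the bound on c(F(I)) is immediate. By (3.1), the expected weight of the missed clients is at most
$$\beta\,\mathbf E\sum_{z\in J\setminus I}\xi(I+z,z)=\beta\,\mathbf E\sum_{z\in I}\xi(I,z)\le\beta\,\mathrm{OPT}(J).$$

For the second case, define p by $(1-p)^\sigma=1/2$. Since σp → ln 2, we can fix σ so large that $\sigma p(1-p)^{|U|}\ge1/2$. Give each client of J probability p, and all other clients probability 0.

The union I of the samples is a random half of J. Given I, the distribution of the samples does not depend on J. So the predictor can simulate them and return the algorithm's first-stage purchase. The scenarios consisting of one missed client contribute at least half the weight of the missed clients to the algorithm's expected cost. Since Z\* ≤ OPT(J), both bounds follow. □

## 5. Strictness theorems

We first show that a small set of elements cannot serve most of a random half while missing many other clients. The reason is that the missed set can be approximately reconstructed from a net for it, and there are few small nets. Below, C denotes an absolute constant that may change between statements.

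### 5.1. Small solutions miss few clients

**Lemma 5.1.** *Let Z be a set of n clients, and let I be a random half of Z. Let F ⊆ X be random, with arbitrary dependence on I, and let M ⊆ Z be the set of clients it misses. For 0 < p ≤ 1 and ℓ = ln(8/p),*
$$\mathbf E|M|\le pn+16\,\mathbf E|M\cap I|+C\kappa\ell^2(\mathbf E|F|+1).$$

*Proof.* Let C₀ be a large constant. For a set F of elements, write μ = |M| and k = |F| + 1. Call F *bad* for I if
$$\mu\ge pn,\qquad |M\cap I|\le\mu/16,\qquad \mu\ge C_0\kappa\ell^2k .$$
We show, for each μ, that a bad F missing exactly μ clients exists with probability at most $e^{-0.04\mu}$. Bad sets then contribute at most $\sum_\mu\mu e^{-0.04\mu}=O(1)$ to E|M|. Every other F violates one of the three inequalities, so the lemma follows.

*The fingerprint.* Let F be bad. Put s = ⌈kℓ⌉ and t = μ/(8s), and take a t-net H for M with
$$|H|\le8\kappa s\le16\kappa k\ell\le h:=\frac{16\mu}{C_0\ell}.$$
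Call an element *eligible* if it serves no client of H. Every element of F is eligible, since H ⊆ M. Every eligible element serves fewer than t clients of M.

*The reconstruction.* Start with all of Z remaining, and perform s greedy steps. In each step, choose an eligible element serving the most remaining clients, and remove those clients. Break ties in a fixed order, and do nothing if no element is eligible. The final remaining set Q depends only on H and s.

At most st = μ/8 clients of M are removed, so |Q| ≥ 7μ/8.

Let $b_i$ be the number of remaining clients outside M after i steps. If $b_i>0$, some element of F serves at least $b_i/k$ of them. The chosen element removes at least that many clients, and fewer than t of them lie in M. Hence $b_{i+1}\le(1-1/k)b_i+t$. Since ℓ > 2,
$$b_s\le ne^{-s/k}+kt\le\mu/8+\mu/16 .$$
It follows that $|Q\cap I|\le b_s+|M\cap I|\le\mu/4\le\frac27|Q|$.

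*The union bound.* For a fixed Q of size at least 7μ/8, Hoeffding's inequality bounds the probability of this last event by
$$\exp\!\big(-2(3/14)^2|Q|\big)\le e^{-0.08\mu}.$$
There are at most $h\le e^h$ choices of s. The number of choices of H is at most
$$(en/h)^h\le(C_0\ell/p)^h\le\exp\!\big(16\mu(\ln C_0+2)/C_0\big).$$
For large C₀ there are at most $e^{0.04\mu}$ pairs (H, s), as required. □

Costs can now be introduced at the loss of a constant factor.

**Lemma 5.2.** *In the setting of Lemma 5.1, for any costs,*
$$\mathbf E\,a(M)\le2p\,a(Z)+32\,\mathbf E\,a(M\cap I)+C\kappa\ell^2\Big(\mathbf E\,c(F)+\max_{z\in Z}a(z)\Big).$$

*Proof.* Ignore clients with a(z) = 0. For each integer j, let
$$Z_j=\{z\in Z:2^j\le a(z)<2^{j+1}\},\qquad F_j=\{e\in F:c_e\ge2^j\}.$$
Within $Z_j$, the sets F and $F_j$ miss the same clients. Apply Lemma 5.1 to each nonempty $Z_j$ with $F_j$, multiply by $2^{j+1}$, and sum. We have $\sum_j2^j|F_j|\le2c(F)$, and the sum of $2^j$ over the nonempty classes is at most $2\max_{z\in Z}a(z)$. □

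### 5.2. Cost-shares for an arbitrary algorithm

**The algorithm 𝒜⁺.** Given S, draw independent random halves I₁ and I₂ of S. Return 𝒜(S) ∪ 𝒜(I₁) ∪ 𝒜(I₂), using independent runs of 𝒜.

**The cost-sharing function.** For z ∈ D, let $p_z$ be the probability that 𝒜 misses z when run on a random half of D − z. Set $\xi(D,z)=a(z)p_z^2/\beta$.

*Proof of Theorem 1.1(a).* The algorithm is a 3α-approximation. The set 𝒜⁺(D − z) misses z with probability at most $p_z^2$, so (3.1) holds. It remains to show that, for some β = O(ακ), the shares sum to at most OPT(D).

Let I be a random half of D, and let F = 𝒜(I). Then F misses z with probability $p_z/2$. It misses no client of I, and E c(F) ≤ α OPT(D). For 0 < θ ≤ 1, apply Lemma 5.2 with p = θ/8 to $Z_\theta=\{z\in D:p_z\ge\theta\}$. By (2.1),
$$\frac\theta2\,a(Z_\theta)\le\frac\theta4\,a(Z_\theta)+C\kappa\ln^2(64/\theta)\,(\alpha+1)\,\mathrm{OPT}(D).$$
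Therefore
$$\sum_{z\in D}a(z)p_z^2=\int_0^12\theta\,a(Z_\theta)\,d\theta\le8C\kappa(\alpha+1)\,\mathrm{OPT}(D)\int_0^1\ln^2(64/\theta)\,d\theta .$$
The last integral is finite. □

The extra calls cannot simply be dropped, even for an exact algorithm. Let U = {1, …, n}, and let the elements, all of unit cost, serve the complements of intervals, including the empty interval. The first and last clients of any Z form a net, so κ ≤ 2. An exact algorithm may return the complement of the longest gap in its input. On a random half of U it misses Ω(log n) clients in expectation, although OPT(U) = 1.

### 5.3. Cost-shares from the linear program

**The algorithm.** For each I ⊆ U, fix an optimal LP solution $x^I\in[0,1]^X$. Let $\bar x^S=\mathbf E\,x^I$, where I is a random half of S. Use the given γ-approximation to serve
$$P(S)=\{z\in U:\bar x^S(z)\ge1/100\}.$$

**The cost-sharing function.** Set ξ(D, z) = a(z)/β if z ∉ P(D − z), and ξ(D, z) = 0 otherwise.

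*Proof of Theorem 1.1(b).* Every z ∈ S has $\bar x^S(z)\ge1/2$, so S ⊆ P(S). The cost is at most $100\gamma\,c(\bar x^S)\le100\gamma\,\mathrm{LP}(S)$. Inequality (3.1) holds by construction. We must bound a(Z), where Z = {z ∈ D : z ∉ P(D − z)}.

Let I be a random half of D. Form F by including each element e independently with probability $1-\exp(-10x^I_e)$, so that E c(F) ≤ 10 LP(D). Consider z ∈ Z.

- Given z ∈ I, the set F misses z with probability at most $e^{-10}$.
- Given z ∉ I, it serves z with probability at most $10\,\bar x^{D-z}(z)<1/10$.

Lemma 5.2 with p = 1/10 and (2.1) now give
$$0.45\,a(Z)\le(0.2+16e^{-10})\,a(Z)+O(\kappa)\,\mathrm{LP}(D).$$
Thus a(Z) = O(κ) LP(D), and β = O(κ) suffices.

For polynomial time, replace $\bar x^S$ by the average $\hat x$ over O(|X| log(2|U|)) independent random halves. Serve $S\cup\{z:\hat x(z)\ge1/200\}$, at expected cost at most 201γ LP(S). Since $0\le x^I(z)\le|X|$, Chernoff's bound shows that each z ∈ P(S) is omitted with probability at most 1/|U|. Add a(z)/(β|U|) to each share. By (2.1) these additions total at most LP(D)/β, so β = O(κ) still suffices. □

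With Theorem 4.1, this gives the ratio O(γ + κ) in Table 1.1.

## 6. Lower bounds and transposition

Both results of this section start from one fact. If κ is large, a substantial part of a random client set can be served by elements that serve no other client in a suitable ground set.

### 6.1. Solutions that fit a random set

**Lemma 6.1.** *Let u ≥ 80 and 0 < q ≤ 1/2, and suppose κ > 16u/q. Then there are an integer k ≥ 1 and a set V ⊆ U, with |V| ≤ 64ku/q, that have the following property. Let I contain each client of V independently with probability q. With probability at least 1/2 there is a set F of at most k elements such that:*

1. *every e ∈ F satisfies N(e) ∩ V ⊆ I and u/4 ≤ |N(e) ∩ V| ≤ 8u;*
2. *F serves at least ku/8 clients of V.*

*Proof.* Put m = u/q. Given Z and t, call e *relevant* if t ≤ |N(e) ∩ Z| < 2t.

Suppose that, for all Z and t, some set of at most (4m + κ/4)|Z|/t clients of Z meets all relevant elements. Taking the union of these sets for t, 2t, 4t, … gives a t-net. This shows κ ≤ 8m + κ/2, contrary to κ > 16m. So fix Z and t for which no such set exists, and let n = |Z|. We have n ≥ t, since some element is relevant. We also have t ≥ 2m, since otherwise Z itself would do. Put p = m/t ≤ 1/2.

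For H ⊆ Z, run the following procedure with fixed tie-breaking. Start with W = ∅. While some relevant element avoiding H serves at least t/2 clients of Z ∖ W, select it and add its clients in Z to W. Call the added clients its *new* clients.

We claim that |W| > n/8 whenever |H| ≤ 4pn. At termination, every relevant element avoiding H serves more than t/2 clients of W. If |W| ≤ n/8, a (t/2)-net for W of size at most κn/(4t) meets all these elements. Together with H, this net contradicts the choice of Z and t. The claim implies that the procedure selects at least k := ⌈n/(16t)⌉ elements.

Now let V contain each client of Z independently with probability p. Let I contain each client of V independently with probability q, and put H = V ∖ I. Condition on H, with |H| ≤ 4pn, and consider the first k selected elements. They avoid H, so their clients in V all lie in I. The clients of Z ∖ H belong to I independently, with probability
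$$\frac{qp}{1-(1-q)p}\in[qp,\,2qp].$$
In expectation, each of the k elements therefore has at least u/2 new clients in I, and at most 4u clients in I altogether.

Call an element *good* if these two counts are at least u/4 and at most 8u, respectively. By Chebyshev's inequality, it fails to be good with probability at most 8/u + 1/(4u) < 1/8. So with probability at least 3/4, at least half of the k elements are good. The good elements then satisfy 1 and 2.

By Markov's inequality, |V| ≤ 4pn with probability at least 3/4. This event implies |H| ≤ 4pn, and we have 4pn ≤ 64ku/q. Hence, with probability at least 1/2, both the size bound and properties 1 and 2 hold. Fix a V that satisfies the size bound and for which the conditional probability is at least 1/2. □

### 6.2. The lower bound

By Lemma 4.3, the next theorem implies Theorem 1.1(c).

**Theorem 6.2.** *If every cost vector admits an (α, β)-predictor, then κ = O(αβ).*

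*Proof.* Put u = 800β and $q=(3072e)^{-4}/\alpha$. Suppose κ > 16u/q, and take k and V from Lemma 6.1. Set
$$c_e=\max\Big\{1,\frac{|N(e)\cap V|}{8u}\Big\},\qquad v=\frac{64ku}{q},\qquad b=\Big\lceil\frac{ku}8\Big\rceil .$$
Then a(z) ≥ 1 for every z, and any set F of elements serves at most 8u·c(F) clients of V.

Let 𝒥 be the family of b-element sets J ⊆ V with OPT(J) ≤ k. The random set in Lemma 6.1 contains a member of 𝒥 with probability at least 1/2. Hence
$$|\mathcal J|\,q^b\ge1/2.\tag{6.1}$$
We use the predictor F to show that 𝒥 is smaller than this.

Fix J ∈ 𝒥. Call I ⊆ J a *key* for J if

- |I| ≤ 2b/3,
- c(F(I)) ≤ 8αk, and
- F(I) misses at most 8βk clients of J.

For a random half of J, these conditions fail with probabilities at most 9/b, 1/8, and 1/8. Since b ≥ 100βk, a random half is a key with probability at least 1/2. By averaging, we can fix the predictor's random choices so that at least half the members of 𝒥 have a key.

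Such a member J splits into three parts: its key I, the clients of J ∖ I that F(I) misses, and the clients of J ∖ I that F(I) serves. The third part has at least b/3 − 8βk ≥ b/4 clients. It lies in a set determined by I, of size at most 64αku = αqv. Summing over the sizes i, j, l of the three parts gives
$$\frac{|\mathcal J|}2\le\sum_{\substack{i+j+l=b\\ l\ge b/4}}\frac{v^i\,v^j\,(\alpha qv)^l}{i!\,j!\,l!}\le(\alpha q)^{b/4}\frac{(3v)^b}{b!}.$$
Since qv/b ≤ 512, we obtain
$$|\mathcal J|\,q^b\le2\big(1536e\,(\alpha q)^{1/4}\big)^b=2^{1-b}.$$
This contradicts (6.1). Thus κ ≤ 16u/q = O(αβ). □

### 6.3. Transposing the set system

*Proof of Theorem 1.2.* By symmetry it suffices to bound κ. Put
$$r=\lceil4096\kappa'\rceil,\qquad L=2^{15}r,\qquad u=2560\,L\,4^L .$$
Suppose κ > 32u, and apply Lemma 6.1 with q = 1/2. It gives k and V with |V| ≤ 128ku. In this proof we count only clients of V.

Draw independent random halves $I_1,\dots,I_L$ of V. Let $F_i$ be a set as in the lemma, chosen as a function of $I_i$, or the empty set if there is none. Let Y consist of the elements that lie in exactly one $F_i$, and put $Y_i=Y\cap F_i$. Let d(z) be the number of indices i for which $Y_i$ serves z.

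*The total depth is large.* Each $F_i$ serves at least ku/16 clients in expectation. By property 1, a fixed element belongs to $F_i$ with probability at most $2^{-u/4}$. So the expected number of pairs (i, e) with $e\in F_i\setminus Y$ is at most $L^2k2^{-u/4}$, and
$$\mathbf E\sum_zd(z)\ge Lku/16-8uL^2k\,2^{-u/4}\ge Lku/32 .$$
The sum never exceeds 8Lku. Thus, with probability at least 1/512,
$$\sum_zd(z)\ge Lku/64.\tag{6.2}$$

*Sets described by r halves escape the other halves.* Fix an r-element set R ⊆ {1, …, L}, and condition on $(I_i)_{i\in R}$. For any choice of subsets $B_i\subseteq A_i\subseteq F_i$, i ∈ R, consider the clients served by every $A_i$ and by no $B_i$. There are at most $3^{rk}$ client sets of this form.

A fixed set of s clients lies inside $\bigcup_{i\notin R}I_i$ with probability at most $\exp(-2^{-L}s)$. Take a union bound over R and over the choices. Except with probability $2^L3^{Lk}e^{-10Lk}<1/512$, the following holds:

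(6.3) For every R, each set of this form that lies inside $\bigcup_{i\notin R}I_i$ has fewer than $10Lk\,2^L$ clients.

Fix an outcome satisfying (6.2) and (6.3).

*A net must retain most of the depth.* By the definition of κ′, there is G ⊆ Y with |G| ≤ κ′Lk/r that serves every client with d(z) ≥ r. For each R, let $E_R$ consist of the clients served by every $Y_i$, i ∈ R, but by no $G\cap Y_i$, i ∈ R.

A client of $E_R$ is served by G, and hence by $F_i$ for some i ∉ R. By property 1 it lies in $I_i$. So (6.3) gives $|E_R|<10Lk\,2^L$, and the union of all the sets $E_R$ has at most $10Lk\,4^L$ clients.

For a client z outside this union, fewer than r indices i are such that $Y_i$ serves z while $G\cap Y_i$ does not. So at least d(z) − r elements of G serve z. Counting incidences between G and V,
$$8u|G|\ge\sum_zd(z)-r|V|-10L^2k\,4^L\ge Lku\Big(\frac1{64}-\frac1{256}-\frac1{256}\Big)=\frac{Lku}{128}.$$
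But 8u|G| ≤ 8uκ′Lk/r ≤ Lku/512, a contradiction. Hence $\kappa\le32u=2^{O(\kappa')}$.

For tightness, take an even number n of clients and one element for each subset of them. An (n/2)-net for U needs more than n/2 clients, so κ ≥ n/4. The greedy bound [21] gives κ′ ≤ 1 + ln n. □

*Proof of Corollary 1.3.* Theorem 4.1 gives 1 ⇒ 2, and Theorem 1.1(c) gives 2 ⇒ 3. Theorem 1.1(a), with an exact algorithm, gives 3 ⇒ 1. Theorem 1.2 gives 3 ⇔ 4. □

## 7. Extension: Strictness for groups of clients

Unistrictness is controlled by an unweighted quantity. Strictness also constrains the integrality gap with weights.

**Lemma 7.1.** *If an α-approximation algorithm has β-strict shares, then OPT(S) ≤ 2α ln(2β) LP(S) for every S.*

*Proof.* Let x be an optimal LP solution for S, and put λ = ln(2β). Choose each element e independently with probability $1-\exp(-\lambda x_e)$. Let T be the set of clients of S missed by the chosen elements. Then E OPT(S ∖ T) ≤ λ LP(S), and each client lies in T with probability at most 1/(2β). Extending 𝒜(S ∖ T) to serve T gives
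$$\mathrm{OPT}(S)\le\alpha\lambda\,\mathrm{LP}(S)+\beta\,\mathbf E\sum_{z\in T}\xi(S,z)\le\alpha\lambda\,\mathrm{LP}(S)+\tfrac12\mathrm{OPT}(S).\qquad\square$$

*Proof of Theorem 1.4.* By Theorem 1.2 and Lemma 7.1, it suffices to construct a system with κ′ ≤ 10 and costs for which OPT(U)/LP(U) ≥ r/4.

Let $s_1=16^r$, $s_{j+1}=s_j^8$, and $n=s_{2r}$. The elements form 2r levels. Level j has $n/s_j$ elements, each of cost $s_j/n$, so $|X|\le2n/s_1$. There are n independent random clients. Each chooses r distinct levels uniformly, and is served by one uniformly chosen element from each of them.

*The gap.* Giving every element the value 1/r shows that LP(U) ≤ 2. If c(F) ≤ r/2, there are at least r levels in which F contains at most half the elements. So F misses a random client with probability at least $\binom{2r}{r}^{-1}2^{-r}\ge8^{-r}$. The probability that some such F serves all the clients is at most $2^{2n/s_1}\exp(-n8^{-r})<1/4$.

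*The nets.* Fix Y ⊆ X of size m ≥ 1, and put λ = n/m, so that $\lambda\ge s_1/2\ge2^r$. Call level j *sparse* if $s_j\le\lambda^{1/4}$, and *small* if $s_j\ge r\lambda$. If level j is not sparse, then $s_{j+1}\ge s_1^4s_j^4>r\lambda$. So at most one level is neither sparse nor small. The small levels contain at most 2m/r elements altogether.

Let t be an integer with 8 ≤ t ≤ r. Call a client *exceptional* if at least t − 1 elements of Y in sparse levels serve it. A uniform element of a sparse level lies in Y with probability at most $\lambda^{-3/4}$. Hence a client is exceptional with probability at most
$$2^r\lambda^{-3(t-1)/4}\le\lambda^{-t/2}.$$
Put b = ⌈8m/t⌉. The probability that at least b clients are exceptional is at most
$$(en/b)^b\lambda^{-tb/2}\le\lambda^{(2-t/2)b}\le\lambda^{-2m}.$$
There are at most $(e|X|/m)^m\le\lambda^m$ sets Y of size m. Summing over Y and t, the failure probability is at most $r\sum_{m\ge1}(s_1/2)^{-m}<1/4$.

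Fix an outcome in which neither failure occurs. A client served by t elements of Y is either exceptional or served by an element of Y in a small level. Take all elements of Y in small levels, and one element of Y for each exceptional client. This set serves every such client and has size at most 2m/r + 8m/t ≤ 10m/t.

For t < 8 the set Y itself is small enough, and for t > r no client needs to be served. Nonintegral t can be rounded up. Thus κ′ ≤ 10. □

## 8. Conclusion

For covering problems, unistrict cost-shares do not have to be designed. Two extra calls on random halves provide them for any approximation algorithm. For constant-factor algorithms their quality, Θ(κ), is the best possible.

Two questions remain open. First, our deterministic construction pays the weighted integrality gap in its approximation ratio, and we do not know whether this is necessary. Second, Lemma 7.1 shows that constant strictness for groups, with a constant approximation ratio, requires a bounded weighted gap. We do not know whether a gap that is bounded for all costs and client sets is also sufficient for shares in the sense of Definition 3.1.
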